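# Debiased Off-Policy Evaluation with Rarely Logged Actions: The Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narita, Yasui and Yata showed that a cross-fitted estimator of a policy's value is $\sqrt N$-consistent and asymptotically normal on a growing state space, provided that its nuisance estimates converge fast enough. We determine what is possible without that proviso, including the leading constant. Let $D=|\mathcal S|(|\mathcal A|-1)$. Suppose that the behavior policy is unknown, rewards have unit range, importance ratios are at most $\kappa$, and states (though not actions) are visited often. Then the minimax mean squared error is asymptotically

$$
\frac{\kappa\Delta_0^2}{4N}+\Big(c_*\frac{\kappa\Gamma D}{N\log D}\Big)^2,\qquad c_*=\max_{z>0}\frac{z^2}{8\cosh z}\approx0.133,
$$

where $\Delta_0=\sum_{t=0}^T\gamma^t$ and $\Gamma=\sum_{t=0}^T(t+1)\gamma^t$. An explicit estimator attains this risk. It is asymptotically normal and efficient when $D=o(\sqrt N\log N)$, and no estimator has that property on a larger range. Beyond this range it yields asymptotically shortest fixed-length confidence intervals. For contextual bandits with many actions or weak overlap, the risk formula holds with no condition on state visits.

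## 1 Introduction

The logs of a recommendation system have a long tail. A type of user may appear thousands of times while most items are shown to that type once or never. Off-policy evaluation uses such logs to predict the reward of a new policy, so it must account for state-action pairs that the new policy would choose but the logs do not contain.

Narita, Yasui and Yata [16] apply Double/Debiased Machine Learning (DML) [3] to this problem. Their Proposition 1 gives $\sqrt N$-consistency, asymptotic normality and a consistent variance estimator, and it lets the number of states grow with $N$. It assumes that the second-order error from estimating the behavior policy and the value functions is $o(N^{-1/2})$. With about $D$ unstructured state-action pairs, each estimate has error of order $\sqrt{D/N}$. The usual verification of the assumption therefore needs $D=o(\sqrt N)$.

The sharpest earlier results that we know concern a single binary decision with fixed overlap. There the minimax mean squared error is of order $1/N+D^2/(N\log N)^2$. Zeng et al. [22] proved the lower bound, and Tan and Syrgkanis [19] report a matching upper bound. These results leave the constant undetermined. The constant matters for inference: once the bias is comparable to the standard error, it decides how wide a confidence interval must be.

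**Method.** We correct the model-based estimator for the pairs that it never sees. The correction reweights rarely seen pairs by the Taylor coefficients of an entire function. For every fixed horizon, the resulting error is an efficient linear term, plus a bias with an explicit bound, plus a negligible remainder (Proposition 1). No convergence rate is assumed for any nuisance estimate.

**Optimality.** We prove that no estimator improves the bias bound by any constant factor. This gives the exact asymptotic minimax risk, the shortest fixed-length confidence interval, and the exact range in which efficient normal inference is possible (Proposition 2). Corollary 1 gives the constant for contextual bandits, including the mean potential outcome in the model of [22] under weak overlap.

**Scope.** We use no smoothness or sparsity. For more than one step we require that states be visited often, and we always require a known bound on the importance ratio. Our assumptions and those of [16] are thus not nested, since theirs can hold on much larger state spaces when the nuisance functions have structure.

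## 2 Setup

### 2.1 Data Generating Process

We observe $N$ independent trajectories $H_i=(S_{it},A_{it},R_{it})_{t=0}^T$ of a Markov Decision Process (MDP) run under an unknown Markov behavior policy $\pi_b$. The horizon $T$ is fixed. The finite sets $\mathcal S$ and $\mathcal A$, with $|\mathcal A|\ge2$, may change with $N$, as may all distributions. Rewards lie in $[-\frac12,\frac12]$; any other bounded range reduces to this one by shifting and scaling.

We call $X_t=(S_t,A_t)$ the *cell* visited at step $t$. The joint law of $(R_t,S_{t+1})$ given $X_t$ is arbitrary. This law and the policies may depend on $t$, although we omit $t$ from the notation for policies. The model contains the time-homogeneous model of [16] with bounded rewards. We write

$$
\ell=\log N,\qquad D=|\mathcal S|(|\mathcal A|-1).
$$

### 2.2 Prediction Target

For a known evaluation policy $\pi_e$ and a fixed $\gamma\in[0,1]$, the target is

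$$
V=\mathbb E_{\pi_e}\Big[\sum_{t=0}^T\gamma^tR_t\Big].
$$

Let $p_t(\cdot)$ and $w_t(\cdot)$ be the probabilities of a state or cell at step $t$ under $\pi_b$ and $\pi_e$, respectively. A state is *reachable* at step $t$ if $w_t(s)>0$. Put $\mu_t(x)=w_t(x)/p_t(x)$, with $0/0=0$.

We discount value functions to step zero:

$$
q_t(x)=\mathbb E_{\pi_e}\Big[\sum_{j=t}^T\gamma^jR_j\,\Big|\,X_t=x\Big],\qquad v_t(s)=\sum_a\pi_e(a|s)q_t(s,a),\qquad v_{T+1}=0.
$$

Then $|q_t|\le\Delta_t/2$, where $\Delta_t=\sum_{j=t}^T\gamma^j$. Put $\Gamma=\sum_{t=0}^T\Delta_t$.

Let $e_t=\gamma^tR_t+v_{t+1}(S_{t+1})-q_t(X_t)$. The efficient influence function and the efficiency bound of this model are [7, 9]

$$
\phi(H)=v_0(S_0)-V+\sum_{t=0}^T\mu_t(X_t)e_t,\qquad \sigma^2=\mathbb E_{\pi_b}[\phi(H)^2].
$$

The asymptotic variance in [16] has cumulative importance weights in place of $\mu_t$. It is at least $\sigma^2$ [9].

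## 3 Estimator and Its Properties

Let $\kappa>1$ be a known bound on $\mu_t$. Set $\tau^2=4(1-\ell^{-1/2})\log D$. For $\lambda_0\ge0$ define

$$
\Psi(\lambda;\lambda_0)=\frac{\cos(\tau\sqrt{\lambda-\lambda_0})}{\cosh(\tau\sqrt{\lambda_0})},\qquad
h(k;\lambda_0)=\frac{d^k}{d\lambda^k}\big[e^\lambda\Psi(\lambda;\lambda_0)\big]_{\lambda=0}.
\tag{1}
$$

The function $\Psi$ is entire in $\lambda$ and equals one at $\lambda=0$. The estimator has three steps.

1. **Split the data.** The first $n_{\rm p}=\lceil N/\ell\rceil$ trajectories form the *pilot sample*. Draw an independent $n\sim\mathrm{Poisson}(\bar n)$, where $\bar n=N-2n_{\rm p}$. The next $n$ trajectories form the *main sample*. If $n=0$ or $n>N-n_{\rm p}$, report zero.

2. **Fit the empirical model.** In the main sample, let $\hat n_t(\cdot)$ count the visits to a state or cell at step $t$. Let $\hat w_0(s)=\hat n_0(s)/n$, and define recursively
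$$
\hat w_t(s,a)=\hat w_t(s)\pi_e(a|s),\quad
\hat\mu_t(x)=\frac{n\hat w_t(x)}{\hat n_t(x)},\quad
\hat w_{t+1}(s)=\frac1n\sum_i\hat\mu_t(X_{it})1\{S_{i,t+1}=s\}.
$$
Going backward from $\hat v_{T+1}=0$, let $\hat q_t(x)$ be the average of $\gamma^tR_{it}+\hat v_{t+1}(S_{i,t+1})$ over the visits to $x$, and let $\hat v_t(s)=\sum_a\pi_e(a|s)\hat q_t(s,a)$. On unvisited cells set $\hat\mu_t=\hat q_t=0$. The direct method is $\hat V_{\rm DM}=n^{-1}\sum_i\hat v_0(S_{i0})$. A tilde marks the same quantities computed from the pilot sample.

3. **Correct the rare cells.** Let
$$
\mathcal L_t=\{(s,a):\tilde n_t(s)\ge\ell^9,\ \tilde n_t(s,a)\le\ell^2\},\qquad
\underline\lambda_t(x)=(1-1/\ell)\,\bar n\,\tilde w_t(x)/\kappa .
$$
Let $\bar Y_t(x)$ be the average of $\gamma^tR_{it}+\tilde v_{t+1}(S_{i,t+1})$ over the main-sample visits to $x$. The estimator is
$$
\hat V=\hat V_{\rm DM}-\sum_{t=0}^T\ \sum_{x\in\mathcal L_t:\,\hat n_t(x)\ge1}\tilde w_t(x)\,h\big(\hat n_t(x);\underline\lambda_t(x)\big)\,\bar Y_t(x).
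\tag{2}
$$

The variance estimator is $\hat\sigma^2=n^{-1}\sum_i\hat\phi(H_i)^2$. Here $\hat\phi$ is $\phi$ with $(V,\mu,q,v)$ replaced by $(\hat V_{\rm DM},\hat\mu,\hat q,\hat v)$. Two features of (2) explain the constant $c_*$.

**A. Overlap as a Lower Bound on Counts.** A cell with target probability $w$ has expected count $\lambda\ge\lambda_0\approx Nw/\kappa$. The direct method misses a fraction $e^{-\lambda}$ of the cell's contribution. The correction changes this fraction to $\Psi(\lambda;\lambda_0)$, whose size is at most $1/\cosh(\tau\sqrt{\lambda_0})$. Multiplying by $w$ and maximizing produces $\max_z z^2/\cosh z$.

**B. The Largest Affordable Frequency.** A larger $\tau$ reduces the bias, but it multiplies the variance of each cell by about $e^{\tau^2/4}$. Averaging over $D$ cells absorbs a factor of almost $D$. This gives $\tau^2\approx4\log D$.

### 3.1 $\sqrt N$-consistency and Asymptotic Normality

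**Assumption 1.** The number $\kappa>1$ is fixed, and:

(a) $w_t(x)\le\kappa p_t(x)$ for all $t$ and $x$.

(b) $Np_t(s,a)\ge\pi_e(a|s)\,|\mathcal A|\,\ell^{10}$ for all $t$, all reachable $s$ and all $a$.

(c) $|\mathcal S|\to\infty$ and $D=o(N/\ell^{10})$.

Part (a) holds if the cumulative importance weights $\rho_t=\prod_{j\le t}\pi_e(A_j|S_j)/\pi_b(A_j|S_j)$ are at most $\kappa$. Given (a), part (b) holds if each reachable state has $w_t(s)\ge\kappa|\mathcal A|\ell^{10}/N$. It permits most cells to have expected counts near zero. We have not optimized the powers of $\ell$.

Let $\mathcal P_N$ be the set of triples (MDP, $\pi_b$, $\pi_e$) that satisfy (a) and (b). Define

$$
b_N=c_*\frac{\kappa\Gamma D}{N\log D},\qquad s_N^2=\frac{\kappa\Delta_0^2}{4N},\qquad c_*=\frac{z_*^2}{8\cosh z_*},
$$

where $z_*\approx2.065$ solves $z\tanh z=2$ and maximizes $z^2/\cosh z$. For $\alpha\in(0,\frac12)$, let $\chi_\alpha(s,b)$ be the $1-\alpha$ quantile of $|sZ+b|$, where $Z$ is standard normal.

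**Proposition 1.** *Under Assumption 1, uniformly over $\mathcal P_N$, we have $\hat\sigma^2-\sigma^2\to_p0$ and*

$$
\hat V-V=\frac1N\sum_{i=n_{\rm p}+1}^N\phi(H_i)+B_N+\mathrm{Rem}_N,
\tag{3}
$$

*where $B_N$ depends only on the pilot sample, $|B_N|\le b_N$, and $\mathbb E[\mathrm{Rem}_N^2]=o(N^{-1}+b_N^2)$. If $\sigma^2$ is bounded away from zero, then:*

1. *When $D=o(\sqrt N\log N)$, $\ \sqrt N(\hat V-V)/\hat\sigma\rightsquigarrow N(0,1)$.*
2. *For every $\varepsilon>0$, the interval $\hat V\pm(1+\varepsilon)\chi_\alpha(\hat\sigma/\sqrt N,b_N)$ has asymptotic coverage at least $1-\alpha$.*

The proof is in Appendix B.

*Remark 1.* The Poisson draw can be removed by averaging $\hat V$ over $n$. By Jensen's inequality, (3) continues to hold.

### 3.2 Exact Optimality

The competing estimators $\check V$ below may use the data, $\pi_e$ and $\kappa$ in any way.

**Proposition 2.** *Fix $\kappa>1$ and suppose that Assumption 1(c) holds.*

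1. *The minimax risk satisfies*
$$
\inf_{\check V}\sup_{\mathcal P_N}\mathbb E(\check V-V)^2=(1+o(1))(s_N^2+b_N^2),
$$
*and $\hat V$ attains the right-hand side.*
2. *If $c_N$ is nonrandom and $\liminf_N\inf_{\mathcal P_N}\Pr(|\check V-V|\le c_N)\ge1-\alpha$, then $c_N\ge(1-o(1))\chi_\alpha(s_N,b_N)$. For every $\varepsilon>0$, the interval $\hat V\pm(1+\varepsilon)\chi_\alpha(s_N,b_N)$ has this coverage.*
3. *Unless $D=o(\sqrt N\log N)$, no estimator satisfies $\sqrt N(\check V-V)/\sigma\rightsquigarrow N(0,1)$ along every sequence in $\mathcal P_N$ with $\sigma$ bounded away from zero.*

*The lower bounds also hold on the subclass where $\rho_t\le\kappa$ for all $t$.*

The proof is in Appendix C. At the boundary $D\sim c\sqrt N\log N$, for example, $N$ times the minimax risk converges to $\kappa\Delta_0^2/4+(2cc_*\kappa\Gamma)^2$.

*Remark 2.* For $T\ge1$, optimality refers to the model of Section 2.1. Proposition 1 still applies if the MDP is known to be time-homogeneous, or if rewards and next states are known to be conditionally independent. We do not claim that the constants are optimal in those submodels.

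### 3.3 Contextual Bandits as a Special Case

When $T=0$, the restrictions in Remark 2 are vacuous and $\Delta_0=\Gamma=1$. We can then drop Assumption 1(b) and let $\kappa$ grow.

**Corollary 1.** *Let $T=0$ and $|\mathcal S|\to\infty$. Let $\kappa=\kappa_N$ satisfy $1+c\le\kappa\le N^{1-c}$ for some $c>0$. Suppose that $\kappa|\mathcal A|\ge\ell^{12}$ and $b_N\to0$. Over all contextual bandits and policies with $\pi_e\le\kappa\pi_b$,*

$$
\inf_{\check V}\sup\mathbb E(\check V-V)^2=(1+o(1))\Big\{\frac{\kappa}{4N}+\Big(\frac{c_*\kappa D}{N\log D}\Big)^2\Big\},
$$

*and $\hat V$ attains the right-hand side. If $\mathcal A=\{0,1\}$, the formula also holds with $\pi_e$ fixed to be the policy that always takes action 1.*

The proof is in Appendix D. The last case is estimation of a mean potential outcome with $|\mathcal S|$ covariate categories and propensity score at least $1/\kappa$.

## 4 Related Work

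Our starting point is the inference theorem of [16]. Kallus and Uehara [9] attain the variance $\sigma^2$ under rate conditions on estimates of $\mu_t$ and $q_t$. Shi et al. [18] weaken such conditions by higher-order debiasing in discounted problems. In tabular models, Xie et al. [21] analyze recursive marginal weights with a known behavior policy. Yin and Wang [23] prove that the direct method is efficient once the relevant cells are visited often. The telescoping identity in Appendix B is standard in this literature; see also Li and Jiang [11]. These results do not determine the best attainable bias from unvisited cells.

The closest papers are those of Zeng et al. [22], Tan and Syrgkanis [19], and Ma et al. [12]. The first two give the order of the risk for one binary decision, the second by polynomial approximation on sparse cells. Ma et al. use Chebyshev polynomials for multi-armed bandits with a lower bound on the behavior probabilities, and Feature A follows their idea. Our contribution is the matching leading constant for every fixed horizon, together with the limit law and the optimal intervals.

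Polynomial approximation and moment matching for nonsmooth functionals come from Lepski et al. [10], Cai and Low [2], Jiao et al. [8], and Wu and Yang [20]. Cai and Low obtained a sharp constant in a Gaussian problem. Polyanskiy and Wu [17] use complex analysis for related lower bounds in mixture models. The function $\Psi$ is the classical entire analogue of a Chebyshev polynomial [5, 13]. The step that yields our constant is that the exponent $\tau^2/8$ appears both in the coefficient bound of Lemma 1 and in the contour estimate of Lemma 2.

Intervals based on $\chi_\alpha$ are the bias-aware intervals of Donoho [4] and Armstrong and Kolesár [1]. The lower bound also uses the standard comparison of two mixtures [14] and the Bernstein–von Mises argument [15]. The concentration inequalities that we use are in [6].

## 5 Conclusion

The cost of unlogged actions has an exact asymptotic size, $c_*\kappa\Gamma D/(N\log D)$. An explicit correction of the direct method reaches it, and a confidence interval of fixed length must allow for it. We have not determined the constant when states can also be rare and either $T\ge1$ or $\kappa|\mathcal A|$ is small. In particular, the constant for the fixed-overlap binary model of [22] remains open.

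# Appendices

Throughout, $N$ is large and $r_N^2=s_N^2+b_N^2$. Constants $C$ may depend on $T$ and on a fixed $\varepsilon$. They may also depend on $\kappa$ when $\kappa$ is fixed. Note that $|\mathcal S||\mathcal A|\le2D$.

## A Lemmas

**Lemma 1.** *We have $h(0;\lambda_0)=1$ and $|h(k;\lambda_0)|\le4(1+\tau)e^{\tau^2/8}$ for all $k\ge0$ and $\lambda_0\ge0$. If $K\sim\mathrm{Poisson}(\lambda)$ and $\lambda\ge\lambda_0$, then*

$$
|\mathbb E\,h(K;\lambda_0)|\le1/\cosh(\tau\sqrt{\lambda_0}).
$$

*Proof.* Taylor's formula gives $\mathbb E\,h(K;\lambda_0)=\Psi(\lambda;\lambda_0)$, which implies the first and last claims.

For $k\ge1$, put $\lambda=ke^{i\vartheta}$ with $|\vartheta|\le\pi$, and put $y=\sqrt k\,|\sin(\vartheta/2)|$. Then $\operatorname{Re}\lambda=k-2y^2$. The identity $(\operatorname{Im}\sqrt z)^2=(|z|-\operatorname{Re}z)/2$ gives $(\operatorname{Im}\sqrt{\lambda-\lambda_0})^2\le y^2+\lambda_0$. Since $|\cos z|\le e^{|\operatorname{Im}z|}$, we obtain $|\Psi(\lambda;\lambda_0)|\le2e^{\tau y}$. Cauchy's formula and $k!\le e\sqrt k(k/e)^k$ yield

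$$
|h(k;\lambda_0)|\le2e\sqrt k\,e^{\tau^2/8}\,\frac1\pi\int_0^\pi e^{-2(y-\tau/4)^2}d\vartheta .
$$

Because $y\ge\sqrt k\,\vartheta/\pi$, the integrand is at most $\exp\{-2(\sqrt k\,\vartheta/\pi-\tau/4)_+^2\}$. The right-hand side is therefore at most $2e(\tau/4+\sqrt{\pi/8})e^{\tau^2/8}\le4(1+\tau)e^{\tau^2/8}$. ∎

**Lemma 2.** *Fix $\varepsilon\in(0,\frac14)$. Put*

$$
L=\log D,\qquad \tau_1^2=\frac{4(1+\varepsilon)L}{(1-2\varepsilon)^2},\qquad \lambda_0=\frac{z_*^2}{\tau_1^2}.
$$

*For large $D$ there is a random pair $(\lambda,\zeta)$, with $\zeta\in\{-1,1\}$, such that:*

1. *$\lambda_0\le\lambda\le CL$ and $\mathbb E\lambda\le C/L$.*
2. *$\mathbb E\zeta\ge1/\cosh z_*-o(1)$.*
3. *If $K\sim\mathrm{Poisson}(\lambda)$ given $(\lambda,\zeta)$, the squared Hellinger distance between the laws of $\zeta K$ and $-\zeta K$ is $o(1/D)$.*

*Proof.* **A signed measure.** Write $\operatorname{sinc}z=\sin z/z$ and $M=\lceil2L\rceil$, and define

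$$
g(u)=\operatorname{sinc}^2(\varepsilon\tau_1u/2)\operatorname{sinc}^M(\varepsilon\tau_1u/M).
$$

This function is even and entire, $|g(u)|\le e^{2\varepsilon\tau_1|\operatorname{Im}u|}$, and $g(i\sqrt{\lambda_0})\ge1$. For $j\in\mathbb Z$ set

$$
u_j=j\pi/\tau_1,\qquad\lambda_j=\lambda_0+u_j^2,\qquad\nu_j=(-1)^jg(u_j)/\lambda_j .
$$

Let $F$ be either the constant 1 or $P_k(\lambda)=e^{-\lambda}\lambda^k/k!$ with $k\ge1$. We integrate

$$
\frac{\tau_1\,g(u)\,F(\lambda_0+u^2)}{(\lambda_0+u^2)\sin(\tau_1u)}
$$

around the strip $|\operatorname{Im}u|\le y$, where $y^2\ge\lambda_0+1$. The residue at $u_j$ is $\nu_jF(\lambda_j)$. In the strip,

$$
\sum_{k\ge0}|P_k(\lambda_0+u^2)|\le e^{|u|^2-\operatorname{Re}u^2}\le e^{2y^2}.
$$

Hence vertical sides placed midway between the $u_j$ contribute nothing in the limit. On the horizontal sides, $|\sin(\tau_1u)|\ge\sinh(\tau_1y)$ and $|\lambda_0+u^2|\ge1+(\operatorname{Re}u)^2$.

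For $F=1$, the horizontal integrals vanish as $y\to\infty$. Each of the poles $\pm i\sqrt{\lambda_0}$ has residue $-g(i\sqrt{\lambda_0})\tau_1^2/(2z_*\sinh z_*)$. Thus

$$
\sum_j\nu_j\ge\frac{\tau_1^2}{z_*\sinh z_*},\qquad
\frac1{\lambda_0}\le\sum_j|\nu_j|\le\sum_j\frac1{\lambda_j}=\frac{\tau_1^2\coth z_*}{z_*}.
\tag{4}
$$

For $F=P_k$, those two singularities are removable. Taking $y=(1-2\varepsilon)\tau_1/4$ and summing over $k$ gives

$$
\sum_{k\ge1}\Big|\sum_j\nu_jP_k(\lambda_j)\Big|\le C\tau_1e^{2y^2-(1-2\varepsilon)\tau_1y}=C\tau_1D^{-(1+\varepsilon)/2}.
\tag{5}
$$

**The random pair.** Discard the nodes with $|u_j|>eM/(\varepsilon\tau_1)$. At these nodes $|g(u_j)|\le e^{-M}\le D^{-2}$, so they carry a fraction $O(D^{-2})$ of $\sum_j|\nu_j|$. The remaining nodes include $j=0$ and satisfy $\lambda_j\le C_1L$. Choose an integer $J\asymp L$ with $\Pr\{\mathrm{Poisson}(C_1L)>J\}\le D^{-2}$.

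With probability $1-L^{-3}$, draw a remaining node with probability proportional to $|\nu_j|$ and set $(\lambda,\zeta)=(\lambda_j,\operatorname{sign}\nu_j)$. Otherwise draw $\lambda$ uniformly from $\{1,\dots,J\}$ and let $\zeta$ be an independent fair sign.

We have $\sum_j|\nu_j|\lambda_j\le\sum_j\operatorname{sinc}^2(\varepsilon j\pi/2)\le C$. Hence $\mathbb E\lambda\le C\lambda_0+JL^{-3}\le C/L$, which proves claim 1. Claim 2 follows from (4).

For claim 3, let $f_k=\Pr(\zeta K=k)$ and $d_k=f_k-f_{-k}$. The uniform component contributes nothing to $d_k$. By (4), (5) and the choice of $J$,

$$
\sum_{k\ge1}|d_k|\le CD^{-(1+\varepsilon)/2},\qquad\sum_{k>J}|d_k|\le D^{-2}.
$$

For $1\le k\le J$, the uniform component gives $f_{\pm k}\ge L^{-3}P_k(k)/(2J)\ge L^{-5}/C$. Therefore

$$
\sum_{k\in\mathbb Z}(\sqrt{f_k}-\sqrt{f_{-k}})^2\le CL^5\sum_{k=1}^Jd_k^2+2\sum_{k>J}|d_k|\le CL^5D^{-1-\varepsilon}.\qquad∎
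$$

For reachable $s$, put $\omega_t(s)=\max\{w_t(s),\kappa|\mathcal A|\ell^{10}/N\}$. Assumption 1 gives

$$
\pi_e(a|s)\,\omega_t(s)\le\kappa p_t(s,a),\qquad\text{and hence}\qquad\sum_s\omega_t(s)\le\kappa.
\tag{6}
$$

The fitted weights vanish almost surely wherever $w_t$ vanishes. Sums over states may therefore be restricted to reachable states.

**Lemma 3.** *Under Assumption 1, apply Step 2 of Section 3 to $n$ trajectories, where $N/\ell\le n\le N$. With probability $1-O(N^{-5})$, the following hold for all $t$.*

1. *For every cell, $|\hat n_t(x)-np_t(x)|\le C(\sqrt{np_t(x)\ell}+\ell)$. The same bound holds for every state.*
2. *We have $\hat\mu_t\le C\ell$. There are $m_t(s)\ge0$ with $\sum_sm_t(s)\le CD\ell/n$ such that $|\hat w_t(s)+m_t(s)-w_t(s)|\le C\ell^{-7/2}\omega_t(s)$ for all reachable $s$.*
3. *On reachable states, $|\hat v_t-v_t|\le C\ell^{-5/2}$. The same bound holds for $|\hat q_t-q_t|$ on cells with $w_t(x)>0$ and $np_t(x)\ge\ell^6$.*

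*Proof.* Claim 1 follows from Bernstein's inequality and a union bound. It uses only that there are $O(N^2)$ cells.

For claim 2, fix a state $s'$ reachable at step $t'$. Let $f_t$ be the probability under $\pi_e$ that $S_{t'}=s'$, given the state or cell at step $t\le t'$. Put $M_t=\sum_s\hat w_t(s)f_t(s)$, so that $M_{t'}=\hat w_{t'}(s')$.

The variable $M_0$ is a sum of independent terms in $[0,1/n]$ and has mean $w_{t'}(s')$. Given the data through the actions at step $t$, the variable $M_{t+1}$ is a sum of independent terms in $[0,\max_x\hat\mu_t(x)/n]$. Its conditional mean is

$$
M_t-\sum_{x:\hat n_t(x)=0}\hat w_t(x)f_t(x).
\tag{7}
$$

Write $\omega=\omega_{t'}(s')$, and note that $n\omega\ge\ell^9$. We show by induction on $t$, simultaneously for all $(t',s')$, that each $M_t$ is within $C\ell^{-7/2}\omega$ of its conditional mean. For $t=0$ this is Bernstein's inequality.

Suppose it holds through step $t$. Then $M_t\le2\omega$. Taking $t'=t$ and using (6) gives $\hat w_t(x)\le2\kappa p_t(x)$. Claim 1 at step $t$ gives $np_t(x)\le C\ell\max\{\hat n_t(x),1\}$. Thus $\hat\mu_t\le C\ell$, and the unvisited cells have total fitted weight at most $CD\ell/n$.

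All these events are determined by the data through the actions at step $t$. Conditionally on those data, Bernstein's inequality bounds the deviation of $M_{t+1}$ by

$$
C\big(\ell\sqrt{\omega/n}+\ell^2/n\big)\le C\ell^{-7/2}\omega,
$$

except with probability $O(N^{-7})$. A union bound completes the induction. Let $m_{t'}(s')$ be the sum over $t<t'$ of the terms subtracted in (7). Since $f_t(x)$ sums to at most one over $s'$, claim 2 follows.

For claim 3, apply Hoeffding's inequality conditionally on the cells visited at step $t$. The average of $e_{it}$ in every visited cell is at most $C\sqrt{\ell/\hat n_t(x)}$ in absolute value. On the cells specified in the claim, it follows that

$$
|\hat q_t(x)-q_t(x)|\le C\ell^{-5/2}+\max_{s\text{ reachable}}|\hat v_{t+1}(s)-v_{t+1}(s)|.
$$

By Assumption 1(b), every other action at a reachable state has $\pi_e(a|s)\le\ell^{-3}/|\mathcal A|$. These actions contribute at most $C\ell^{-3}$ to $|\hat v_t(s)-v_t(s)|$. Backward induction finishes the proof. ∎

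## B Proof of Proposition 1

Extend the data to an infinite independent sequence, so that the main sample is defined for every $n$. Let $\mathcal G$ be the event that $N-3n_{\rm p}\le n\le N-n_{\rm p}$ and that Lemma 3 holds for both samples. Then $\Pr(\mathcal G^c)=O(N^{-5})$. Lemma 1 gives $|\hat V|\le CN$, and $\phi$ is bounded. Hence $\mathcal G^c$ contributes $O(N^{-3})$ to $\mathbb E[\mathrm{Rem}_N^2]$.

**Step 1: Decomposition.** Unrolling the recursion for $\hat v_t$ gives $\hat V_{\rm DM}=n^{-1}\sum_{i,t}\hat\mu_t(X_{it})\gamma^tR_{it}$. Substitute $\gamma^tR_{it}=e_{it}+q_t(X_{it})-v_{t+1}(S_{i,t+1})$. The terms $\sum_s\hat w_t(s)v_t(s)$ telescope, leaving

$$
\hat V_{\rm DM}-V=G-\sum_t\sum_{x:\hat n_t(x)=0}\hat w_t(x)q_t(x),
$$

where

$$
G=\frac1n\sum_i\Big\{v_0(S_{i0})-V+\sum_t\hat\mu_t(X_{it})e_{it}\Big\}.
$$

Let $\bar q_t(x)=\mathbb E[\gamma^tR_t+\tilde v_{t+1}(S_{t+1})\mid X_t=x,\text{pilot}]$, so that $|\bar q_t|\le\Delta_t/2$. Set $\bar Y_t(x)=\bar q_t(x)$ on unvisited cells. Since $h(0;\cdot)=1$,

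$$
\hat V-V=G-\sum_tU_t+\sum_tW_t,
\tag{8}
$$

where

$$
U_t=\sum_{x\in\mathcal L_t}\tilde w_t(x)h\big(\hat n_t(x);\underline\lambda_t(x)\big)\bar Y_t(x),\qquad
W_t=\sum_{x:\hat n_t(x)=0}\big[1\{x\in\mathcal L_t\}\tilde w_t(x)\bar q_t(x)-\hat w_t(x)q_t(x)\big].
$$

**Step 2: The terms $W_t$.** Work on $\mathcal G$. Every reachable state has $n_{\rm p}p_t(s)\ge2\ell^9$, so its pilot count is at least $\ell^9$. Every unvisited cell has $Np_t(x)\le C\ell$, so its pilot count is at most $\ell^2$. Thus every unvisited cell at a reachable state lies in $\mathcal L_t$.

By (6), such a cell has $\pi_e(a|s)\le C\ell/(N\omega_t(s))$. Lemma 3(2) for the pilot sample gives

$$
\sum_{x:\hat n_t(x)=0}|\tilde w_t(x)-w_t(x)|
\le\sum_s\big\{C\ell^{-7/2}\omega_t(s)+m_t(s)\big\}\frac{C|\mathcal A|\ell}{N\omega_t(s)}
\le\frac{CD}{N\ell^{5/2}}.
$$

The same bound holds for $\hat w_t$. The unvisited cells have total target probability at most $CD\ell/N$. By Lemma 3(3), $|\bar q_t-q_t|\le C\ell^{-5/2}$ wherever $w_t>0$. Therefore $|W_t|\le CD/(N\ell^{3/2})=o(b_N)$.

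**Step 3: The terms $U_t$.** Condition only on a pilot sample for which Lemma 3 holds. Lemma 3(2) and (6) give $\tilde w_t(x)\le(1+C\ell^{-7/2})\kappa p_t(x)$. Hence $\underline\lambda_t(x)\le\bar np_t(x)$, and $\tilde w_t(x)\le C\kappa\ell^3/N$ on $\mathcal L_t$.

At each reachable state some action has $\pi_e(a|s)\ge1/|\mathcal A|$. By Assumption 1(b), that cell is not in $\mathcal L_t$. Thus $U_t$ has at most $D$ nonzero terms.

For fixed $t$, Poisson splitting makes these terms independent, with $\hat n_t(x)\sim\mathrm{Poisson}(\bar np_t(x))$. Given the count, $\bar Y_t(x)$ has mean $\bar q_t(x)$. Lemma 1 yields

$$
|\mathbb E[U_t\mid\text{pilot}]|\le\frac{\Delta_t}2\cdot\frac{\kappa D}{(1-1/\ell)\bar n}\max_{\lambda_0\ge0}\frac{\lambda_0}{\cosh(\tau\sqrt{\lambda_0})}
=(1+o(1))\frac{c_*\kappa\Delta_tD}{N\log D},
$$

$$
\operatorname{Var}(U_t\mid\text{pilot})\le\frac{C\kappa^2\ell^7D^{2-\ell^{-1/2}}}{N^2}=o(r_N^2).
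\tag{9}
$$

The bound in (9) is $o(s_N^2)$ when $D\le(N/\kappa)^{1/4}$. Otherwise $D^{\ell^{-1/2}}$ exceeds every power of $\ell$, and the bound is $o(b_N^2)$.

Let $B_N$ be $-\sum_t\mathbb E[U_t\mid\text{pilot}]$, truncated to $[-b_N,b_N]$. On $\mathcal G$, the truncation changes it by $o(b_N)$.

**Step 4: The linear term.** We claim that on $\mathcal G$,

$$
\frac1n\sum_i\{\hat\mu_t(X_{it})-\mu_t(X_{it})\}^2=o(1).
\tag{10}
$$

Cells with $np_t(x)<\ell^6$ contain at most $CD\ell^6$ observations. They contribute at most $CD\ell^8/N=o(1)$. On the other cells, $\hat n_t(x)=np_t(x)(1+O(\ell^{-5/2}))$ and $\hat\mu_t\le C$. These contribute at most

$$
C\sum_{x:\,np_t(x)\ge\ell^6}\Big|\hat w_t(x)-\frac{\mu_t(x)\hat n_t(x)}n\Big|\le C\sum_s|\hat w_t(s)-w_t(s)|+C\ell^{-5/2}.
$$

This is $o(1)$ by Lemma 3(2) and (6), which proves (10).

Condition on $n\in[N-3n_{\rm p},N-n_{\rm p}]$. Since $\hat\mu_t\le n$, (10) also holds in expectation. The weight $\hat\mu_t$ is determined by the data through the actions at step $t$, so the variables $(\hat\mu_t-\mu_t)(X_{it})e_{it}$ are orthogonal. Consequently $G$ differs from the main-sample average of $\phi$ by $o(N^{-1/2})$ in $L^2$. That average differs from the linear term in (3) by $O((N\ell)^{-1/2})$ in $L^2$. Together with (8) and Steps 2–3, this proves (3).

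**Step 5: Inference.** The fitted residuals are bounded. By Lemma 3(3), on cells with $w_t>0$ they converge uniformly to $e_{it}$, apart from $O(D\ell^6)=o(N)$ observations. Also $\hat V_{\rm DM}-V\to_p0$. With (10), this gives $n^{-1}\sum_i(\hat\phi-\phi)^2(H_i)\to_p0$. As $\phi$ is bounded, $\hat\sigma^2-\sigma^2\to_p0$.

The linear term in (3) satisfies the central limit theorem and is independent of $B_N$. Claim 1 follows because $\sqrt Nb_N\to0$ exactly when $D=o(\sqrt N\log N)$.

For claim 2, pass to a subsequence along which $\sigma/(\sqrt Nr_N)\to s$, $b_N/r_N\to b$, and $B_N/r_N$ converges in law to some $B$. Then $(\hat V-V)/r_N\rightsquigarrow sZ+B$, where $B$ is independent of $Z$ and $|B|\le b$. Hence $\Pr\{|sZ+B|\le\chi_\alpha(s,b)\}\ge1-\alpha$. The function $\chi_\alpha$ is continuous, homogeneous, and positive away from the origin, so the claim follows. ∎

## C Proof of Proposition 2

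**Step 1: Upper bounds.** Under $\pi_e$, the centered return is the orthogonal sum of $v_0(S_0)-V$, the terms $q_t(X_t)-v_t(S_t)$, and the residuals $e_t$. The return has range at most $\Delta_0$. Hence

$$
\sigma^2=\operatorname{Var}v_0(S_0)+\sum_t\mathbb E_{\pi_e}[\mu_t(X_t)e_t^2]\le\kappa\Delta_0^2/4.
\tag{11}
$$

The first two terms in (3) are orthogonal, so the risk of $\hat V$ is at most $(1+o(1))r_N^2$. For $\alpha<\frac12$ we have $\chi_\alpha(s,b)\ge b$, so $\chi_\alpha(s,b)$ is nondecreasing in $s$. The coverage statement then follows as in Step 5 of Appendix B.

**Step 2: A prior on MDPs.** Fix $0<\varepsilon<\min\{\frac14,\kappa-1\}$ and use the notation of Lemma 2. Label the actions $0,\dots,|\mathcal A|-1$. Reserve five states: a start state $s_*$, a waiting state with reward zero, and three absorbing states with rewards $\frac12$, $-\frac12$ and $0$. Call the other $k=|\mathcal S|-5$ states *hard*. At the waiting and absorbing states, both policies take action 1.

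Choose $\Lambda$ with $|\mathcal A|\ell^{10}\ll\Lambda\ll N/|\mathcal S|$, and set

$$
\eta=\frac{k\Lambda}{(1+\varepsilon)N},\qquad\beta=\frac{\kappa\lambda_0}{(1+\varepsilon)\Lambda}.
$$

Apart from the check of Assumption 1(b), we use only that

$$
\Lambda\gg|\mathcal A|/L+L^2,\qquad(|\mathcal A|-1)\beta\le1,\qquad\eta\to0.
\tag{12}
$$

If $D\le(N/\kappa)^{1/4}$, then $b_N=o(s_N)$. In that case we omit the hard states and set $\eta=0$ and $b'_N=0$ below.

Draw the following independently:

- $\theta$, uniform on the interval with center $\frac12$ and radius $(N/\kappa)^{-1/4}$;
- a fair sign $\xi$;
- a copy $(\lambda_{tsa},\zeta_{tsa})$ of the pair in Lemma 2, for each step $t$, hard state $s$ and action $a\ge1$.

A trajectory starts at $s_*$ with probability $1-(T+1)\eta$. There $\pi_e$ takes action 1, while $\pi_b$ takes action 1 with probability $1/\kappa$ and action 0 otherwise. Action 1 gives reward $\frac12$ with probability $\theta$ and reward $-\frac12$ otherwise. Action 0 gives reward zero.

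For each $t=0,\dots,T$, with probability $\eta$ the trajectory instead waits until step $t$ and then enters a hard state. It enters $s$ with probability proportional to $\Lambda+\sum_{a\ge1}\lambda_{tsa}$. There $\pi_b$ chooses actions with probabilities proportional to $(\Lambda,\lambda_{ts1},\lambda_{ts2},\dots)$. The policy $\pi_e$ gives probability $\beta$ to each $a\ge1$ and the rest to action 0. Action $a\ge1$ gives reward $\xi\zeta_{tsa}/2$, and action 0 gives reward zero.

After $s_*$ or a hard state, the trajectory moves to the absorbing state with the reward just received. Note that $\pi_e$ is not random.

**Step 3: Membership and value.** By Lemma 2(1), Bernstein's inequality and a union bound, with prior probability $1-o(1)$,

$$
\max_{t,s}\sum_{a\ge1}\lambda_{tsa}\le C(|\mathcal A|/L+L^2)=o(\Lambda).
$$

On this event, at every hard state, $\pi_b(a|s)\ge\beta/\kappa$ for $a\ge1$ and $\pi_b(0|s)\ge1/\kappa$. Each trajectory meets only one state at which the policies differ. Thus $\rho_t\le\kappa$, and Assumption 1(a) holds.

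Each hard state has $w_t(s)=(1+o(1))\Lambda/((1+\varepsilon)N)$, uniformly. Every reachable state, hard or reserved, has $w_t(s)\gg|\mathcal A|\ell^{10}/N$. So Assumption 1(b) holds. Conditioning the prior on membership in $\mathcal P_N$ changes all joint laws by $o(1)$ in total variation and does not affect the limits below.

Each hard cell with $a\ge1$ has target probability $(1+o(1))\kappa\lambda_0/((1+\varepsilon)^2N)$ and value $\xi\zeta_{tsa}\Delta_t/2$. The law of large numbers gives

$$
V=\{1-(T+1)\eta\}\Delta_0(\theta-\tfrac12)+\xi b'_N+o_p(b_N),\qquad
b'_N=\frac{\Gamma\kappa\lambda_0D\,\mathbb E\zeta}{2(1+\varepsilon)^2N}.
$$

By Lemma 2(2),

$$
\frac{(1-2\varepsilon)^2}{(1+\varepsilon)^3}\,b_N-o(r_N)\le b'_N\le Cb_N.
\tag{13}
$$

**Step 4: What the data reveal.** Let $\mathbf X$ record the trajectories that start at $s_*$ and the entry times of all the others. Its law depends only on $\theta$. Given the parameters, draw independent $K_{tsa}\sim\mathrm{Poisson}(\lambda_{tsa})$, and put $\mathbf Y=(\xi\zeta_{tsa}K_{tsa})_{t,s,a}$.

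Add independent $\mathrm{Poisson}(\Lambda)$ counts for action 0, and list all the counted visits for step $t$ in random order. This produces a Poisson number of independent draws from the law of the hard state, action and reward at that step. The number has mean at least $(1+\varepsilon)N\eta$, and $N\eta\to\infty$. With probability $1-o(1)$, there are therefore enough draws to complete every trajectory in $\mathbf X$. Up to $o(1)$ in total variation, jointly with the parameters, any estimator is thus a function of $(\mathbf X,\mathbf Y)$ and independent randomness.

Given $\xi$, the vector $\mathbf Y$ has at most $(T+1)D$ independent coordinates. By Lemma 2(3) and subadditivity of squared Hellinger distance, its laws under $\xi=1$ and $\xi=-1$ are $o(1)$ apart in total variation.

The record $\mathbf X$ contains $n_*=(1+o_p(1))N/\kappa$ Bernoulli trials with success probability $\theta$. Let $\hat\theta$ be their mean. The log posterior of $\theta$ has second derivative $-4n_*(1+o_p(1))$ uniformly on its support. With probability tending to one, $\hat\theta$ is its mode and lies at distance $\gg n_*^{-1/2}$ from the endpoints. So the posterior law of $2\sqrt{n_*}(\theta-\hat\theta)$ converges to $N(0,1)$ in total variation, in probability.

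The pairs $(\theta,\mathbf X)$ and $(\xi,\mathbf Y)$ are independent. After a coupling that fails with probability $o(1)$, we may therefore write

$$
\check V-V=Q_N-s_NZ-\xi b'_N+o_p(r_N),
$$

where $Q_N$, $Z$ and $\xi$ are independent and $Z$ is standard normal.

**Step 5: Lower bounds.** Pass to a subsequence along which $s_N/r_N\to s$, $b'_N/r_N\to b$, and $Q_N/r_N$ converges in law to a variable $Q$ with values in $[-\infty,\infty]$. The portmanteau theorem gives

$$
\liminf r_N^{-2}\sup_{\mathcal P_N}\mathbb E(\check V-V)^2\ge\mathbb E(Q-sZ-\xi b)^2\ge s^2+b^2.
$$

Claim 1 follows from (13) on letting $\varepsilon\downarrow0$.

For claim 2, we may suppose that $c_N/r_N\to c<\infty$. Coverage implies $\sup_u\Pr(|u-sZ-\xi b|\le c)\ge1-\alpha$. If $s=0$, this forces $c\ge b=\chi_\alpha(0,b)$. If $s>0$, the probability equals

$$
\frac12\sum_\pm\Big\{\Phi\Big(\frac{c\pm b-u}s\Big)+\Phi\Big(\frac{c\pm b+u}s\Big)\Big\}-1,
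$$

where $\Phi$ is the standard normal distribution function. For $c\ge b$, each bracket is maximized at $u=0$. At $c=b$ the maximal probability is below $\frac12$, which rules out $c\le b$. Hence $\Pr(|sZ+b|\le c)\ge1-\alpha$, that is, $c\ge\chi_\alpha(s,b)$. Let $\varepsilon\downarrow0$ again.

For claim 3, take a subsequence along which $b_N/s_N$ is bounded away from zero, so that $b>0$. The start state keeps $\sigma$ bounded away from zero under the prior. If $\check V$ had the stated normal limit along every sequence, then by (11) the interval $\check V\pm\chi_\alpha(s_N,0)$ would have asymptotic coverage at least $1-\alpha$ under the prior. This contradicts the preceding paragraph, since $\chi_\alpha(s,b)>\chi_\alpha(s,0)$. ∎

## D Proof of Corollary 1

Here constants do not depend on $\kappa$. The condition $b_N\to0$ implies $D=O(N\ell)$.

**Upper bound.** Let $\mathcal G$ require only that $N-3n_{\rm p}\le n\le N-n_{\rm p}$ and that the count bounds of Lemma 3(1) hold for both samples. Its complement is negligible as in Appendix B. Identity (8) holds with $\bar q_0=q_0$.

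Call a state *frequent* if its pilot count is at least $\ell^9$. On $\mathcal G$, both $\tilde w_0(s)$ and $\hat w_0(s)$ equal $w_0(s)(1+O(\ell^{-4}))$ at frequent states. The other states have total $\hat w_0$-weight at most $C|\mathcal S|\ell^{10}/N$. This is $o(b_N)$ because $\kappa|\mathcal A|\ge\ell^{12}$. An unvisited cell at a frequent state lies in $\mathcal L_0$ and has $w_0(x)\le C\kappa\ell/N$. Thus

$$
|W_0|\le C\kappa D/(N\ell^3)+o(b_N)=o(b_N).
$$

If $|\mathcal A|<\ell^7$, every frequent state has a cell outside $\mathcal L_0$. Otherwise $|\mathcal S||\mathcal A|=(1+o(1))D$. In both cases $|\mathcal L_0|\le(1+o(1))D$. On $\mathcal L_0$ we have $\underline\lambda_0(x)\le\bar np_0(x)$ and $\tilde w_0(x)\le C\kappa\ell^3/N$. Step 3 of Appendix B, including (9), therefore applies.

Finally, given $n$, the term $G$ has mean zero and is independent of the pilot sample. Moreover,

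$$
\mathbb E[G^2\mid n]=\frac{\operatorname{Var}v_0(S_0)}n+\mathbb E\Big[\sum_{x:\hat n_0(x)\ge1}\frac{\hat w_0(x)^2\operatorname{Var}(R_0\mid X_0=x)}{\hat n_0(x)}\,\Big|\,n\Big].
$$

On $\mathcal G$, cells with $np_0(x)\ge\ell^6$ satisfy $\hat w_0(x)^2/\hat n_0(x)\le(1+o(1))\kappa w_0(x)/N$. Together with the first term, they contribute at most $(1+o(1))\kappa/(4N)$, as in (11).

The other cells have $\hat w_0(x)\le2\kappa p_0(x)+C\ell/N\le C\kappa\ell^6/N$. They contribute at most $CD\kappa^2\ell^{12}/N^2$, which is $o(r_N^2)$ by the case split used for (9). The risk is therefore at most $(1+o(1))r_N^2$.

**Lower bound.** Apply Steps 2–5 of Appendix C with $\varepsilon<c$, omitting the check of Assumption 1(b). These steps use $N/\kappa\to\infty$ and (12), but not that $\kappa$ is fixed. Since $b_N\to0$, we can choose $\Lambda$ with $\kappa|\mathcal A|/L\ll\Lambda\ll N/|\mathcal S|$, and this choice satisfies (12).

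If $\mathcal A=\{0,1\}$, choose instead $\Lambda=\kappa\lambda_0/(1+\varepsilon)$. Then $\Lambda\asymp\kappa/L\gg L^2$, $\eta=O(b_N)$ and $\beta=1$. So (12) holds, and $\pi_e$ always takes action 1. ∎
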